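# On the most power-efficient constellations in four and 24 dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract*—The largest asymptotic power efficiency of an equiprobable signal constellation, with any number of points and any amplitudes, is determined in dimensions 2, 3, 4, and 24. In four dimensions the unique optimum is the crosspolytope. In 24 dimensions it consists of the origin and the 196560 minimal vectors of the Leech lattice. The proofs use a linear programming bound that is valid under an average energy constraint. The bound also solves the minimum-energy sphere cluster problem for several sizes, including 241 points in eight dimensions and 196561 points in 24 dimensions.

## I. INTRODUCTION

THE FOUR-DIMENSIONAL crosspolytope is known in optical communications as polarization-switched QPSK. At high signal-to-noise ratio, it needs 1.76 dB less energy per bit than binary phase-shift keying. Karlsson and Agrell identified it as the most power-efficient four-dimensional format by comparing numerically optimized sphere packings [1], [2]. In [3] they compared the regular polytopes in all dimensions, and asked whether a peculiarity that they found in dimension 24 is connected with the Leech lattice. In this paper, we prove that the crosspolytope is optimal among all equiprobable four-dimensional constellations. We also find the optimum in 24 dimensions, which does come from the Leech lattice.

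For a fixed number of points $M$, the task is to place $M$ nonoverlapping equal spheres in $\mathbb R^n$ with the least second moment. This problem has been studied in the plane [4]–[6] and in three and four dimensions [7]. The simplex solves it for $M\le n+1$, whereas the larger clusters in [7] are putative optima. A finite reduction of the problem is given in the recent preprint [8].

Much more is known when all points have the same energy. The linear programming method [9], [10] then gives Levenshtein's bounds [11] and the kissing numbers in dimensions 8 and 24 [11], [12]. These bounds are met by the *sharp configurations* [13]. They do not carry over unchanged to average energy. For example, adding the origin to a kissing configuration increases its size and lowers its energy.

We construct positive definite kernels on a ball, instead of a sphere, in such a way that the resulting inequality is linear in the energies of the points. This gives three results.

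1. Levenshtein's bound of degree $2K+1$ holds for average energy when $n\ge36K$ (Corollary 1).
2. Every sharp configuration of dimension $n\ge4$ listed in [13, Tab. 1] has the least average energy for its size and minimum distance, provided that the origin is added to the $E_8$ and Leech configurations (Theorem 2).
3. The most power-efficient constellations are determined for $n=2,3,4$, and $24$ (Theorems 3 and 4).

To our knowledge these results are new, apart from small cases of the cluster problem that we include for completeness. The simplest instance of our inequality is Blichfeldt's [14], and the polynomials that we use are of the types introduced in [10]–[12]. Kernels that depend on a radius were used for caps of several sizes in [15]. A radially weighted kissing inequality is central to Hales's treatment of three-dimensional packings [16].

## II. ENERGY AND POWER EFFICIENCY

A *constellation* is a set of $M\ge2$ equiprobable points $x_i\in\mathbb R^n$, $n\ge2$, with pairwise distances at least $\sqrt2$. Its average energy is $E=M^{-1}\sum_i\|x_i\|^2$. After scaling the minimum distance to exactly $d=\sqrt2$, its *power efficiency* is

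$$G_{\rm b}=\frac{d^2\log_2M}{4E}=\frac{\log_2M}{2E}.$$

In Gaussian noise, the symbol error probability of a fixed constellation is $\exp(-(G_{\rm b}+o(1))E_{\rm b}/N_0)$ as $E_{\rm b}/N_0\to\infty$.

For $\rho>0$, let $\Lambda(\rho)$ be the supremum of $\sum_i\max\{0,1-\|x_i\|^2/\rho\}$ over all finite subsets of $\mathbb R^n$ with pairwise distances at least $\sqrt2$. It is nondecreasing in $\rho$, and every constellation satisfies

$$E\ge\rho\left(1-\frac{\Lambda(\rho)}M\right).\tag1$$

The identity $\sum_{i<j}\|x_i-x_j\|^2=M\sum_i\|x_i\|^2-\|\sum_ix_i\|^2$ gives Blichfeldt's inequality

$$\sum_i(1-\|x_i\|^2)\le1,\tag2$$

with equality exactly for a centered regular simplex with edge $\sqrt2$. Thus $\Lambda(1)=1$.

For large $M$ we use

$$E\ge\frac n{n+2}\left(\frac{2M}{n+2}\right)^{2/n}-\frac n{n+4}.\tag3$$

To see this, let $f(y)=\sum_i\max\{0,1-\|y-x_i\|^2\}$, so that $0\le f\le1$ by (2). The integral of $f$ is $2M/(n+2)$ times the volume of the unit ball, and $\int\|y\|^2f/\int f=E+n/(n+4)$. Among functions with values in $[0,1]$ and a given integral, the indicator of a centered ball has the least second moment, which yields (3).

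## III. GENERIC BOUNDS

Let $\langle F\rangle$ denote the mean of $F(t)$, where $t$ is one coordinate of a uniformly random unit vector in $\mathbb R^n$. The corresponding orthogonal (Gegenbauer) polynomials, with $P_k(1)=1$, satisfy

$$tP_k=\mu_kP_{k+1}+(1-\mu_k)P_{k-1},\qquad \mu_0=1,\quad\mu_k=\frac{k+n-2}{2k+n-2}\quad(k\ge1).\tag4$$

Moreover, $\langle P_k^2\rangle=1/N_k$, where $N_k=\binom{n+k-1}{n-1}-\binom{n+k-3}{n-1}$.

We use two standard facts [9]. First, $\langle P_aP_bP_k\rangle\ge0$. Second, if a polynomial $F$ has $\langle FP_k\rangle\ge0$ for all $k\ge1$, then

$$\sum_{i,j}a_ia_jF(u_i\cdot u_j)\ge\langle F\rangle\Big(\sum_ia_i\Big)^2\tag5$$

for all unit vectors $u_i$ and real numbers $a_i$.

Let $W$ be a nonzero polynomial with $W\ge0$ on $[-1,1]$ and $\langle WP_k\rangle\ge0$ for all $k$. Define

$$\theta_W=\frac{\langle tW\rangle}{\langle W\rangle},\qquad\rho_W=\frac1{1-\theta_W},\qquad\Omega_W=\frac{W(1)}{\langle W\rangle}.$$

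For $\theta_W\le\theta<1$, we call $W$ *$\theta$-admissible* if $\langle(t-\theta)WP_k\rangle\ge0$ for all $k\ge1$. This property persists when $\theta$ is decreased toward $\theta_W$. *Admissible* means $\theta_W$-admissible.

Fix $\theta$ and put $\rho=1/(1-\theta)$. A point is *interior* if $\|x_i\|^2<\rho$. We then write $x_i=\sqrt\rho\cos\alpha_i\,u_i$, where $0<\alpha_i\le\pi/2$ and $u_i$ is a unit vector. For other points, $\alpha_i=0$ and $u_i$ is any unit vector. Let $C_i=\cos\alpha_i$ and $S_i=\sin\alpha_i$. For a pair $i,j$, define

$$t=u_i\cdot u_j,\qquad p=\cos^2\frac{\alpha_i+\alpha_j}2,\qquad q=\sin^2\frac{\alpha_i-\alpha_j}2,$$

$$Z_{ij}=\rho(t-\theta)C_iC_j+S_iS_j.$$

A pair of interior points with $i\ne j$ is *critical* if $Z_{ij}>0$.

*Lemma 1:* Let $W$ be $\theta$-admissible, and consider finitely many points, of which any two interior ones are at least $\sqrt2$ apart. Every critical pair satisfies $p<\theta$ and

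$$(1+t-2p)(p-q)\le2p(1-p)-(1-\theta).\tag6$$

If every critical pair also satisfies

$$(1-p)(\theta-p)W(t)<(\theta-\theta_W)\langle W\rangle,\tag7$$

then $\sum_i(1-\|x_i\|^2/\rho_W)\le\Omega_W$. When $\theta>\theta_W$, equality in this bound requires all points to have the same norm.

*Proof:* We have $C_iC_j=p-q$, $S_iS_j=1-p-q$, $(C_i+C_j)^2=4p(1-q)$, and $(C_i-C_j)^2=4(1-p)q$. For two interior points,

$$2\le\|x_i-x_j\|^2=4\rho p(1-q)-2\rho(p-q)(1+t),$$

which rearranges to (6). Since $\rho\theta=\rho-1$, we also have

$$\begin{aligned}Z_{ij}&=x_i\cdot x_j-\rho C_iC_j+\cos(\alpha_i-\alpha_j)\\&=1-\tfrac12\|x_i-x_j\|^2+2\rho q(\theta-p)\ \le\ 2\rho q(\theta-p).\end{aligned}\tag8$$

Hence a critical pair has $p<\theta$ and $q>0$.

Normalize $\langle W\rangle=1$, and set $\eta=\rho(\theta-\theta_W)$ and $X=\sum_iS_i^2$. If $X=0$, there are no interior points, and the sum to be bounded is nonpositive. Assume $X>0$. Applying (5) to both $(t-\theta)W$ and $W$ gives

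$$\sum_{i,j}S_iS_jZ_{ij}W(u_i\cdot u_j)\ge X^2-\eta\Big(\sum_iS_iC_i\Big)^2.$$

Since $Z_{ii}=1$, the diagonal terms sum to $\Omega_WX$. By Lagrange's identity,

$$\Big(\sum_iS_iC_i\Big)^2=X\sum_iC_i^2-\sum_{i<j}\sin^2(\alpha_i-\alpha_j).$$

With $T=\sum_i(S_i^2-\eta C_i^2)$, it follows that

$$X(T-\Omega_W)\le\sum_{i<j}\Big[2S_iS_jZ_{ij}W(u_i\cdot u_j)-\eta\sin^2(\alpha_i-\alpha_j)\Big].\tag9$$

For a noncritical pair, the first term in the bracket is nonpositive. For a critical pair, (8) and $S_iS_j\le(1-p)(1-q)$ bound it by

$$4q(1-q)\,\rho(1-p)(\theta-p)W(t).$$

As $4q(1-q)=\sin^2(\alpha_i-\alpha_j)$, that bracket is negative by (7). Thus $T\le\Omega_W$. Finally, $1+\eta=\rho/\rho_W$ and $\rho C_i^2\le\|x_i\|^2$, so $T\ge\sum_i(1-\|x_i\|^2/\rho_W)$.

If $\eta>0$, every bracket with $\alpha_i\ne\alpha_j$ is negative. Equality therefore forces all $\alpha_i$ to be equal, and they are positive because $X>0$. □

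When $\theta\le1/2$, the right side of (6) is negative for a critical pair. Then $0<p-q\le p$, and (6) gives

$$t\le1-\frac{1-\theta}p,\qquad\text{and hence}\qquad p\ge\frac{1-\theta}2.\tag{10}$$

We shall also move points outward along their rays.

*Lemma 2:* Let $u$ be a unit vector, $0<r\le r'$, and $rr'\ge\|y\|^2-2$. If $\|ru-y\|\ge\sqrt2$, then $\|r'u-y\|\ge\sqrt2$.

*Proof:* The function $h(r)=(\|ru-y\|^2-2)/r$ satisfies $h(r')-h(r)=(r'-r)\big(1-(\|y\|^2-2)/(rr')\big)\ge0$. □

*Theorem 1:* For every admissible $W$,

$$\Lambda(\rho_W)\le\Omega_W+\begin{cases}0,&\theta_W\le1/3,\\ 1/2,&1/3<\theta_W\le1/2,\\ \frac32\Lambda(\rho_W-1),&\theta_W>1/2.\end{cases}$$

*Proof:* Take $\theta=\theta_W$ and keep only the interior points. If $\theta\le1/3$, then (10) contradicts $p<\theta$. There are no critical pairs, and Lemma 1 applies.

For any $\theta$, there are also no critical pairs if all points have $\|x\|^2\ge\rho-1=\theta\rho$, because then $p\ge\theta$. We reduce the other two cases to this situation.

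If $1/3<\theta\le1/2$, then $\rho\le2$. If the origin is one of the points, it is the only one, and the bound holds because $\Omega_W\ge1$. Otherwise, move the points with $\|x\|^2<\rho-1$, one at a time, to radius $\sqrt{\rho-1}$. Lemma 2 preserves the distance condition. For each moved point, the sum decreases by $(\rho-1-\|x\|^2)/\rho\le\theta(1-\|x\|^2)$. By (2), the total decrease is at most $1/2$.

If $\theta>1/2$, first delete the points with $\|x\|^2<e_0=(\rho-2)^2/(\rho-1)$. The remaining points with $\|x\|^2<\rho-1$ can be moved as before, by Lemma 2. A moved point of energy $e$ decreases the sum by $\theta(1-e/(\rho-1))$. A deleted point decreases it by

$$1-\frac e\rho\le\frac32\left(1-\frac e{\rho-1}\right).$$

This linear inequality holds at $e=0$, and at $e=e_0$ it reduces to $5\rho\ge8$. The total decrease is thus at most $\frac32\Lambda(\rho-1)$. □

The next lemma supplies admissible polynomials of every even degree.

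*Lemma 3:* Let $B=\sum_{a=0}^KN_a\beta_aP_a$ with all $\beta_a>0$. Put $\beta_{-1}=\beta_{K+1}=0$ and

$$\lambda_a=\frac{\mu_a\beta_{a+1}+(1-\mu_a)\beta_{a-1}}{\beta_a}.$$

If $\lambda_0\le\dots\le\lambda_K$, then $W=B^2$ is $\theta$-admissible for some $\theta>\theta_W$, and

$$\theta_W=\frac{\sum_aN_a\beta_a^2\lambda_a}{\sum_aN_a\beta_a^2},\qquad\Omega_W=\frac{(\sum_aN_a\beta_a)^2}{\sum_aN_a\beta_a^2}.\tag{11}$$

*Proof:* Clearly $W\ge0$ and $\langle WP_k\rangle\ge0$. For $m\le K$, let $B_m$ be the part of $B$ with $a\le m$. By (4) and orthogonality,

$$tB_m=\sum_{a\le m}N_a\lambda_a\beta_aP_a+N_m\mu_m(\beta_mP_{m+1}-\beta_{m+1}P_m).\tag{12}$$

The case $m=K$ gives (11).

Fix $1\le k\le2K$, and define the nonnegative numbers $g_a=\langle BP_aP_k\rangle$ and $H_{ab}=N_aN_b\beta_a\beta_b\langle P_aP_bP_k\rangle$. For $m<K$, expand $\langle tB_mBP_k\rangle$ in two ways, applying (12) either to $tB_m$ or to $tB$. The terms with $a,b\le m$ cancel by the symmetry of $H_{ab}$. Dropping the nonnegative term that contains $P_{K+1}$ leaves

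$$N_m\mu_m(\beta_mg_{m+1}-\beta_{m+1}g_m)\ge\sum_{a\le m<b\le K}(\lambda_b-\lambda_a)H_{ab}\ge0.$$

Hence $g_a/\beta_a$ is nondecreasing. Now

$$\langle(t-\theta_W)WP_k\rangle=\sum_{a\le K}N_a\beta_a^2(\lambda_a-\theta_W)\frac{g_a}{\beta_a}+N_K\mu_K\beta_Kg_{K+1}.$$

The sum is nonnegative by (11) and Chebyshev's sum inequality. The last term is positive, since $b=|K+1-k|\le K$ and $\langle P_bP_kP_{K+1}\rangle>0$ when one index is the sum of the other two. For $k>2K$, the number $\langle(t-\theta)WP_k\rangle$ is nonnegative and independent of $\theta$. Thus $\theta$ can be taken slightly above $\theta_W$. □

Two choices of $\beta_a$, with a parameter $s\in(-1,1)$, meet the hypothesis.

* **Type ${\rm C}(K,s)$**, the Christoffel–Darboux kernel used in [10]. Here $\beta_a=P_a(s)>0$ for $a\le K$, and $P_{K+1}(s)\le0$. Then $\lambda_a=s$ for $a<K$, and $\lambda_K\ge s$.
* **Type ${\rm L}(K,s)$**, Levenshtein's kernel [11]. Here $\beta_a=P_a(s)+c$, where $c=-P_{K+1}(s)>0$ and $P_0(s)\ge\dots\ge P_K(s)>P_{K+1}(s)$. Then $\lambda_a=s+c(1-s)/\beta_a$.

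*Corollary 1:* Let $K\ge1$ and $n\ge36K$, and let $s$ satisfy the conditions of type ${\rm L}(K,s)$. Every constellation with $E\le1/(1-s)$ obeys Levenshtein's bound of degree $2K+1$,

$$M\le\sum_{a=0}^KN_a\left(1-\frac{P_a(s)}{P_{K+1}(s)}\right).$$

*Proof:* In the orthonormal basis, multiplication by $t$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{\mu_{k-1}(1-\mu_k)}\le\sqrt{k/n}$. Hence $\theta_W\le2\sqrt{K/n}\le1/3$. Theorem 1 and (1) give $M\le\Omega_W(1-s)/(\theta_W-s)$, which equals $B(1)/c$ by (11). □

## IV. MINIMUM-ENERGY CONSTELLATIONS

To obtain exact results when $\theta_W>1/3$, we take $\theta>\theta_W$, so that the negative terms in (9) absorb the critical pairs. Tab. I lists the polynomials.

In the table, $w_k$ are the coefficients of $W$ in the *monic* Gegenbauer basis, with decimals rounded. By (4), $\langle W\rangle=w_0$ and $\theta_W=w_1/(nw_0)$. The condition for $\theta$-admissibility is

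$$w_{k-1}+\mu_k(1-\mu_{k+1})w_{k+1}\ge\theta w_k,\qquad k\ge1,\tag{13}$$

and substitution confirms it in every row.

**TABLE I.** Polynomials for Lemma 4, and the size $M$ of the associated spherical code. Here $V=(t+1)(t+\frac12)^2t^2(t^2-\frac1{16})^2$.

| Row | $n$ | $M$ | $W$ | $w_0,w_1,\dots$ | $\theta_W$ | $\theta$ |
|---|---|---|---|---|---|---|
| 1 | $\ge3$ | $2n$ | $t+1$ | 1, 1 | $1/n$ | 1/2 |
| 2 | 3 | 6 | $(t+1)(t+2)$ | 7/3, 3, 1 | 3/7 | 1/2 |
| 3 | 4 | 8 | $(t+1)^2$ | 5/4, 2, 1 | 2/5 | 1/2 |
| 4 | 5 | 16 | $(t+\frac35)^2$ | 14/25, 6/5, 1 | 3/7 | 1/2 |
| 5 | 6 | 27 | $(t+1)(t+\frac12)^2$ | 7/12, 13/8, 2, 1 | 13/28 | 1/2 |
| 6 | 7 | 56 | $(t+1)(t+\frac13)^2$ | 22/63, 10/9, 5/3, 1 | 5/11 | 1/2 |
| 7 | 22 | 891 | $(t+\frac12)^2(t+\frac18)^2$ | 93/2816, 15/64, 621/832, 5/4, 1 | 10/31 | 1/3 |
| 8 | 23 | 552 | $(t+1)(t+\frac15)^2$ | 58/575, 14/25, 7/5, 1 | 7/29 | 1/3 |
| 9 | 23 | 4600 | $(t+1)^2(t+\frac13)^2t^2$ | 0.018551, 0.16593, 0.71179, 1.8084, 2.9283, 2.6667, 1 | 7/18 | 3/7 |
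| 10 | 8 | 240 | $(t+1)(t+\frac12)^2t^2$ | 17/160, 1/2, 5/4, 55/28, 2, 1 | 10/17 | 0.62 |
| 11 | 24 | 196560 | $V$ | 0.00032865, 0.0041853, 0.027204, 0.11575, 0.36259, 0.85133, 1.5556, 2.0724, 2, 1 | 26/49 | 0.55 |
| 12 | 24 | 196560 | $(t+1)V$ | 0.00050304, 0.0065194, 0.042837, 0.18612, 0.59363, 1.4455, 2.7387, 3.9671, 4.25, 3, 1 | 27/50 | 0.55 |

*Lemma 4:* For each row of Tab. I, every finite subset of $\mathbb R^n$ with pairwise distances at least $\sqrt2$, whatever its size, satisfies

$$\sum_i\left(1-\frac{\|x_i\|^2}{\rho_W}\right)\le\begin{cases}\Omega_W,&\text{rows 1–9},\\ \Omega_W+1,&\text{rows 10–12}.\end{cases}\tag{14}$$

In rows 1–9, equality requires all norms to be equal.

*Proof:* In each case we verify (7).

*Rows 1–6.* By (10), a critical pair has $t<0$ and

$$(1-p)(\tfrac12-p)=p(1-p)\left(\frac1{2p}-1\right)<\frac{|t|}4.$$

It therefore suffices that $|t|W(t)\le2w_0-4w_1/n$ on $[-1,0]$. In the six rows, the left side is at most $1/4$, $1/2$, $1/4$, $4/25$, $1/64$, and $0.044$. The right side is at least $2/3$, $2/3$, $1/2$, $4/25$, $1/12$, and $4/63$, respectively.

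*Rows 7 and 8.* By (10), there are no critical pairs.

*Row 9.* By (10), $p\ge2/7$ and $t<-1/3$. Thus $(1-p)(\theta-p)\le5/49$. On $[-1,-1/3]$ we have $|t(t+1)(t+\frac13)|<0.0783$, so $W(t)<w_0/3$. Now (7) follows from $5/147<5/126=\theta-\theta_W$.

*Rows 10–12.* Delete a point $x_0$ of least norm. All other points have norm at least $1/\sqrt2$, which exceeds $\rho-2$. Move those of norm less than 1 to the unit sphere. By Lemma 2, the interior points stay at least $\sqrt2$ apart. These operations decrease the left side of (14) by

$$1+\frac1{\rho_W}\Big(\sum_{\rm moved}(1-\|x_i\|^2)-\|x_0\|^2\Big)\le1,\tag{15}$$

where we applied (2) to $x_0$ and the moved points in their original positions. It remains to verify (7) for the new set.

Now $C_i^2\ge1-\theta$ for all $i$. A critical pair therefore has $1-\theta\le p<\theta$ and

$$t>\theta-\frac{S_iS_j}{\rho C_iC_j}\ge0.$$

Both of its angles are at most $\alpha^*=\arccos\sqrt{1-\theta}$, so

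$$q\le\sin^2\Big(\alpha^*-\frac{\alpha_i+\alpha_j}2\Big)=\Big(\sqrt{\theta p}-\sqrt{(1-\theta)(1-p)}\Big)^2.$$

The right side is convex in $p$. It equals 0 at $p=1-\theta$ and $(2\theta-1)^2$ at $p=\theta$. Hence $q\le(2\theta-1)(p+\theta-1)$. With $z=2p-1$, this says that $p-q\ge(1-\theta)(z+2\theta)$. The right side of (6) is now positive, and we obtain

$$0<t\le z+\frac{2\theta-1-z^2}{2(1-\theta)(z+2\theta)},\qquad|z|\le2\theta-1.\tag{16}$$

In rows 11 and 12, (16) gives $0<t\le0.1+0.1/0.9<1/4$. On this interval, $t(\frac1{16}-t^2)<0.00602$, so $W(t)<3.2\cdot10^{-5}<w_0/10$. Also $(1-p)(\theta-p)\le0.055$ and $\theta-\theta_W\ge0.01$. This proves (7).

In row 10, (16) implies $t\le0.258+0.7z=1.4p-0.442$. Indeed, after clearing the denominator, the required comparison is

$$0.772z^2-0.08664z+0.0031392\ge0,$$

and this quadratic has negative discriminant. Since $W$ increases on $[0,1]$, the left side of (7) is at most

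$$F(p)=(1-p)(0.62-p)\,W(1.4p-0.442).$$

On $[0.38,0.62)$, $F$ is a product of positive linear factors, so $\ln F$ is concave. We have $F(0.53)=0.003167424$ and $0<(\ln F)'(0.53)<0.68$. Consequently

$$F(p)\le0.003167424\,e^{0.68\cdot0.09}<0.003375=(\theta-\theta_W)w_0.$$

This proves (7) in the last case. □

A spherical code is a *sharp configuration* if it has $m$ inner products between distinct points and is a spherical $(2m-1)$-design. We take the following facts from [13, Tab. 1]. For each row of Tab. I, there is a sharp configuration of $M$ unit vectors in $\mathbb R^n$ that is a design of strength at least $\deg W+1$. Its inner products between distinct points, apart from the largest one $s$, are roots of $W$. In rows 1–12, respectively,

$$s=0,\ 0,\ 0,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac14,\ \tfrac15,\ \tfrac13,\ \tfrac12,\ \tfrac12,\ \tfrac12.$$

Every other sharp configuration with $n\ge4$ in that list is either a simplex, which is covered by (2), or has $m=2$ and $n\ge21$.

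*Theorem 2:*

(a) Let $(n,M,s)$ be the parameters in one of rows 1–9, or those of any sharp configuration with $m=2$ and $n\ge10$. Every constellation of $M$ points in $\mathbb R^n$ has $E\ge1/(1-s)$. Equality holds exactly for the spherical codes with these parameters, scaled to minimum distance $\sqrt2$.

(b) Every constellation of $M=241$ points in $\mathbb R^8$, or of $M=196561$ points in $\mathbb R^{24}$, has $E\ge2(M-1)/M$. Up to an orthogonal map, equality holds exactly for the origin together with the minimal vectors of $E_8$ or of the Leech lattice, scaled to length $\sqrt2$.

*Proof:* Averaging $(t-s)W(t)$ over the inner products of one point of the design with all $M$ points gives $M\langle(t-s)W\rangle=(1-s)W(1)$. Equivalently,

$$\Omega_W=M\left(1-\frac1{(1-s)\rho_W}\right).\tag{17}$$

For rows 1–9, part (a) now follows from Lemma 4.

If $m=2$ and $n\ge10$, let $-a<0$ be the smaller inner product and take $W=(t+a)^2$. Then (17) holds again, and

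$$\theta_W=\frac{2a}{na^2+1}\le\frac1{\sqrt n}<\frac13.$$

Condition (13) requires $\theta\le2a$ and $\theta\le(a^2+3/(n+2))/(2a)$. Both limits exceed $\theta_W$, the second because it is at least $\sqrt{3/(n+2)}$. Choose $\theta\le1/3$ slightly above $\theta_W$. By (10) there are no critical pairs, and Lemma 1 completes the proof of (a).

The inequality in (b) follows from (14) and (17), where (17) is used for the spherical code with $M-1$ points. Suppose that equality holds. Then the $M-1$ points of the modified set in the proof of Lemma 4 attain equality in Lemma 1. They have a common norm, which is $\sqrt2$ by (17). Hence no point was moved, and equality in (15) gives $x_0=0$. The other points form a kissing configuration of size 240 in $\mathbb R^8$ or 196560 in $\mathbb R^{24}$. These configurations are unique up to an orthogonal map [17]. □

## V. TWO-, THREE-, AND FOUR-DIMENSIONAL CONSTELLATIONS

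We now let $M$ vary. The inequality $G_{\rm b}\le G$ is equivalent to $E\ge(\ln M)/\kappa$, where $\kappa=2G\ln2$. Given a bound $\Lambda(\rho)\le\bar\Lambda$, it suffices by (1) that

$$D(M)=\rho\left(1-\frac{\bar\Lambda}M\right)-\frac{\ln M}\kappa\ge0.$$

Since $D$ is strictly concave in $\ln M$, nonnegativity at the ends of an interval implies positivity inside it.

For large $M$, the right side of (3) minus $(\ln M)/\kappa$ is convex in $\ln M$. If it is positive and increasing at some $M_0$, it is positive for all $M\ge M_0$.

*Theorem 3:* For $n=2$, $3$, and $4$, every constellation has $G_{\rm b}\le\frac34\log_23$, $\frac43$, and $\frac32$, respectively. Equality holds exactly for the centered equilateral triangle, regular tetrahedron, and regular crosspolytope.

*Proof:* We use Tab. II. The two polynomials for which Theorem 1 is invoked satisfy (13) at $\theta=\theta_W$. Their coefficients are $(1,2/3)$ and $(7/4,7/2,3,1)$, with $\theta_W=1/3$ and $1/2$.

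**TABLE II.** Bounds in low dimensions.

| $n$ | Source | $\rho$ | $\bar\Lambda$ | Range of $M$ |
|---|---|---|---|---|
| 2, 3, 4 | (2) | 1 | 1 | 2 to $n+1$ |
| 2 | Theorem 1, $W=1+2t/3$ | 3/2 | 5/3 | 4 to 5 |
| 3 | Lemma 4, row 1 | 3/2 | 2 | 5 to 7 |
| 3 | Lemma 4, row 2 | 7/4 | 18/7 | 8 to 13 |
| 4 | Lemma 4, row 1 | 4/3 | 2 | 6 to 8 |
| 4 | Lemma 4, row 3 | 5/3 | 16/5 | 8 to 15 |
| 4 | Theorem 1, $W=(1+t)^3$ | 2 | 71/14 | 16 to 31 |

At every endpoint $D>0$, except that $D=0$ at $(n,M)=(2,3)$, $(3,4)$, and $(4,8)$.

For the remaining sizes, take $M_0=6$, $14$, and $32$. The right side of (3) then exceeds $1.16$, $1.46$, and $1.677$, while $(\ln M_0)/\kappa$ is below $1.09$, $1.43$, and $1.667$. In each case, the derivative of the former with respect to $\ln M$ exceeds $1>1/\kappa$.

The equality cases follow from (2) and Theorem 2(a), because $2n$ unit vectors in $\mathbb R^n$ with nonpositive pairwise inner products form a crosspolytope [18]. □

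## VI. 24-DIMENSIONAL CONSTELLATIONS

*Theorem 4:* Every constellation in $\mathbb R^{24}$ has

$$G_{\rm b}\le\frac{196561}{786240}\log_2196561=4.39617\ldots\quad(6.43\text{ dB}).$$

Up to scaling and an orthogonal map, equality holds exactly for the origin together with the minimal vectors of the Leech lattice.

*Proof:* Here $\kappa=6.094395\ldots$, and we use Tab. III. Its two exact rows come from Lemma 4 and (17).

In the rows of types C and L, the values $P_a(s)$ are found from (4), and they satisfy the conditions of the type. Then $\theta_W$ and $\Omega_W$ are the rational numbers given by (11). We round $\rho_W$ down and the bound of Theorem 1 up. Where $\Lambda(\rho_W-1)$ is needed, it is bounded by the first row with $\rho\ge\rho_W-1$.

For example, ${\rm L}(5,0.508)$ has $c\approx0.00431525$, $\sum_a N_a\beta_a\approx1017.070$, and $\sum_a N_a\beta_a^2\approx53.0566$. Thus $\theta_W\approx0.548699$ and $\Omega_W<19498$, and $\Lambda(\rho_W)<19498+1.5\cdot17.2<19530$.

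**TABLE III.** Bounds in 24 dimensions. The last column gives lower bounds on $D$ at the two endpoints.

| Source | $\rho$ | $\bar\Lambda$ | Range of $M$ | $D$ |
|---|---|---|---|---|
| (2) | 1 | 1 | 2 to 100 | 0.38, 0.23 |
| C(1, 0.2) | 1.256 | 17.2 | 100 to 1000 | 0.28, 0.10 |
| C(2, 1/3) | 1.513 | 181 | 1000 to 8000 | 0.10, 0.004 |
| C(3, 0.43) | 1.781 | 1360 | 8000 to 20000 | 0.003, 0.03 |
| C(4, 0.45) | 1.850 | 2360 | 20000 to 40000 | 0.006, 0.002 |
| C(4, 0.47) | 1.959 | 4353 | 40000 to 65000 | 0.007, 0.009 |
| L(4, 0.48) | 2.0449 | 7080 | 65000 to 130000 | 0.003, 0.001 |
| Lemma 4, row 11 | 49/23 | 84247/7 | 130000 to 196561 | 0.001, 0 |
| Lemma 4, row 12 | 50/23 | 78629/5 | 196561 to 218000 | 0, 0.0001 |
| L(5, 0.508) | 2.2158 | 19530 | 218000 to 320000 | 0.0003, 0.0006 |
| L(5, 0.53) | 2.3024 | 30360 | 320000 to 600000 | 0.003, 0.002 |
| L(6, 0.55) | 2.393 | 51500 | 600000 to $10^6$ | 0.004, 0.002 |
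| C(6, 0.59) | 2.499 | 92200 | $10^6$ to $2\cdot10^6$ | 0.001, 0.003 |
| C(6, 0.62) | 2.673 | 210400 | $2\cdot10^6$ to $7\cdot10^6$ | 0.01, 0.006 |
| C(7, 0.66) | 2.998 | 841000 | $7\cdot10^6$ to $6\cdot10^7$ | 0.05, 0.01 |
| C(9, 0.71) | 3.518 | 6230000 | $6\cdot10^7$ to $1.5\cdot10^9$ | 0.2, 0.03 |

The two zeros are exact, by (17). At $M_0=1.5\cdot10^9$, the right side of (3) exceeds $3.478$, whereas $(\ln M_0)/\kappa<3.467$. The derivative of the former with respect to $\ln M$ exceeds $0.36>1/\kappa$.

Hence the inequality of the theorem is strict for all $M\ne196561$. The case $M=196561$ is Theorem 2(b). □

For comparison, the most power-efficient regular polytope in 24 dimensions is the crosspolytope [3], with $G_{\rm b}=\frac12\log_248$, or 4.46 dB. The eight-dimensional analogue of Theorem 4 is false. Although the 241-point constellation is optimal for its size, its efficiency of 1.986 falls short of the value 2 attained by the crosspolytope. We do not determine the optimum over all sizes in that dimension, nor whether the 24-cell with its center has the least energy among 25-point constellations in four dimensions.
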